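# A Sharp Accuracy Exponent for Fixed Points of the Inexact Bilinear Iterative Rational Krylov Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bilinear Iterative Rational Krylov Algorithm (BIRKA) reduces a bilinear system of order $n$, with $m$ inputs and $p$ outputs, to order $r$. Choudhary and Ahuja studied its backward stability under inexact linear solves and proposed an accuracy estimate that is linear in the residuals. We determine the best estimate that can hold at convergence. Near any stable, minimal fixed point, residuals of size $\varepsilon$ move the fixed points by $\mathcal O(\varepsilon^\alpha)$ in the $H_2$-norm. For fixed $m,p,r\ge1$ and $n\to\infty$, we prove that the worst-case exponent is
$$\alpha=\Theta\big(n^{-(mr^2+1)}\big).$$
The examples that attain this order have uniformly bounded conditioning in the sense of Choudhary and Ahuja, and a unique $H_2$-optimal reduced model that locally attracts exact BIRKA. Yet suitably chosen Petrov-Galerkin solves with residuals below $\exp(-n^{mr^2+1})$ can leave a relative error that is bounded below independently of $n$.

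## 1. Introduction

A real bilinear dynamical system of order $n$, with $m$ inputs and $p$ outputs, has the form
$$\zeta:\quad \dot x=Ax+\sum_{k=1}^mN_kx\,u_k+Bu,\qquad y=Cx.$$
Model reduction replaces it by a system $\xi$ of the same form and of order $r\ll n$. BIRKA, due to Benner and Breiten [2], looks for a stationary point of $J(\xi)=\|\zeta-\xi\|_{H_2}^2$. Each step requires two large linear solves, so one wants to know how accurate these must be.

For linear systems, Beattie, Gugercin and Wyatt [3] showed that inexact Petrov-Galerkin solves are exact solves for a perturbed system. Choudhary and Ahuja [1] obtained the bilinear analogue, with a perturbation $A+F$, and later treated truncated BIRKA [4]. A backward error for the outer stopping rule in the linear case is given in [5].

Section 4.2 of [1] proposes the accuracy estimate
$$\frac{\|\zeta_r-\widetilde\zeta_r\|_{H_2}}{\|\zeta_r\|_{H_2}}=\mathcal O\big(k(\zeta)\,\|F\|\big).\tag{1}$$
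Here $\zeta_r$ and $\widetilde\zeta_r$ are the exact and inexact reduced models. The number $k(\zeta)$ measures the conditioning of the full system, and stands in for the conditioning of the reduction, which is left open. For one step from a common iterate, a linear bound follows from the smoothness of the step. We ask what holds for the limits of the two iterations.

The answer is governed by
$$d=mr^2+1,$$
the dimension of the space of tuples $(A_r,N_{1_r},\dots,N_{m_r})$ modulo similarity. Near a stable, minimal fixed point, an estimate with exponent of order $n^{-d}$ always holds (Theorem 1). For fixed $m,p,r$, this order cannot be improved, even under the stability hypotheses of [1] and with $k(\zeta)$ bounded (Theorems 2 and 3). For the squared error against the *original* system, the corresponding exponent is $1+\Theta(n^{-d})$. These are worst-case statements: at a nondegenerate minimum the error is linear in the residuals.

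The closest results that we know concern general polynomials. D'Acunto and Kurdyka [6] bound the Łojasiewicz exponent in terms of the degree and the number of variables. We adapt their method so that only $d$ variables count. Our lower bound uses the classical chain of equations $x_{k+1}=x_k^D$ (see Kollár [7, Example 1]). The difficulty is to realize this chain as an $H_2$ error, using all $d$ parameters and only $\mathcal O(D)$ states. For this we use the invariant theory of matrices [8, 9] and Razmyslov's trace absorption argument (see [10]). Stationary points of the linear problem are counted in [11]. We know of no earlier sharp accuracy exponent for $H_2$ model reduction.

Section 2 sets up the framework. Section 3 proves the general estimate and constructs the examples. Section 4 analyzes exact and inexact BIRKA on them. Section 5 gives an explicit instance, and Section 6 concludes. We use the following conventions.

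a. A system is *stable* if $AP+PA^T+\sum_kN_kPN_k^T\prec0$ for some $P\succ0$. It is *minimal* if it is reachable and observable.

b. Norms of systems are $H_2$-norms, and norms of matrices are spectral norms. Uniqueness of a model is meant up to similarity.

c. Constants $K\ge1$ depend only on $m,p,r$ and on the parameter $\delta$ of Theorem 2. Constants such as $K_\zeta$ may also depend on their subscript. Both may change from line to line.

d. A word $w=k_1\cdots k_j$, possibly empty, has letters in $\{0,\dots,m\}$. We write $X^w=X_{k_1}\cdots X_{k_j}$.

## 2. Petrov-Galerkin Model Reduction Framework

### 2.1. Exact and Inexact Fixed Points

Given $\xi=(A_r,N_{k_r},B_r,C_r)$, a BIRKA step solves
$$\begin{aligned}AV+VA_r^T+\textstyle\sum_kN_kVN_{k_r}^T+BB_r^T&=0,\\ A^TW+WA_r+\textstyle\sum_kN_k^TWN_{k_r}+C^TC_r&=0,\end{aligned}\tag{2}$$
and returns
$$\xi^+=\big((W^TV)^{-1}W^TAV,\ (W^TV)^{-1}W^TN_kV,\ (W^TV)^{-1}W^TB,\ CV\big).\tag{3}$$
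Algorithm 1 of [1] is this step with $A_r$ diagonalized and with $V,W$ orthonormalized before projection.

Inexact solutions $\widetilde V,\widetilde W$ leave residuals $R_B,R_C$ in (2). We call $\xi$ an **$\varepsilon$-fixed point** if some such pair has $\|R_B\|,\|R_C\|\le\varepsilon$ and gives in (3) a model similar to $\xi$. We call it a **Petrov-Galerkin $\varepsilon$-fixed point** if also $\widetilde W^TR_B=0$ and $\widetilde V^TR_C=0$, as required in [1]. An iteration with tolerance $\varepsilon$ can stay at such a model forever.

Let $\zeta,\xi$ be stable, and let $P,Q$ be the Gramians of $\xi$, that is, the solutions of (2) with $\zeta=\xi$. The gradient of $J$ with respect to $(A_r,N_{k_r},B_r,C_r)$ is [2, 12]
$$\tfrac12\nabla J=\big(QP-W^TV,\ QN_{k_r}P-W^TN_kV,\ QB_r-W^TB,\ C_rP-CV\big).\tag{4}$$
If $\xi$ is minimal and stationary, then $W^TV=QP$ is invertible. The first equation of (2) then gives $W^TAV=QA_rP$, so $\xi^+$ is similar to $\xi$.

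Suppose that $\xi^+$ is stable. With $\xi^+$ in place of $\zeta$, the solutions of (2) are $I$ and $V^TW$, and the right side of (4) is unchanged. Let $\Xi$ be the map from realizations into $H_2$. Then
$$\tfrac12\nabla J(\xi)=\Xi'(\xi)^*\,(\xi-\xi^+).\tag{5}$$
This is the bilinear form of the gradient interpretation in [13]. In particular, the stable minimal fixed points are exactly the stable minimal stationary points.

### 2.2. Series Form of a System

For a stable system put
$$X_0=(I-A)^{-1}(I+A),\qquad X_k=\sqrt2(I-A)^{-1}N_k,\qquad \widehat B=\sqrt2(I-A)^{-1}B.$$
Expanding gives, for any $V$,
$$(I-A)\Big(V-\sum_{k=0}^mX_kVX_{k_r}^T\Big)(I-A_r)^T=-2\Big(AV+VA_r^T+\sum_{k=1}^mN_kVN_{k_r}^T\Big).\tag{6}$$
Hence stability means that the tuple $X$ is similar to one with $\sum_kX_kX_k^T\prec I$. Every such tuple comes from a stable system, with $A=(X_0-I)(X_0+I)^{-1}$.

By (6), the solution of (2) is $V=\sum_wX^w\widehat B(X_r^w\widehat B_r)^T$. Since $\langle\zeta,\xi\rangle=\operatorname{tr}(CVC_r^T)$, the $H_2$ inner product is the $\ell^2$ inner product of the coefficient sequences $(CX^w\widehat B)_w$. We identify a system with its sequence.

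At a minimal realization, the kernel of $\Xi'$ consists of the infinitesimal similarities. Indeed, if a variation kills all coefficients, then minimality shows that $T(X^w\widehat B)=(X^w\widehat B)^{\boldsymbol\cdot}$ defines a matrix $T$. The variation is then $([T,X_k],T\widehat B,-CT)$.

### 2.3. Invariants of Matrix Tuples

Consider polynomial functions of $m+1$ real $r\times r$ matrices. Let $\mathcal R$ be the ring of scalar functions that are invariant under simultaneous similarity. Let $\mathcal T$ be the ring of equivariant matrix-valued functions, and $\mathcal P\subset\mathcal T$ the real span of the words. We identify $\mathcal R$ with $\mathcal RI\subset\mathcal T$.

We use these classical facts [8, 9].

- $\mathcal R$ is generated by a finite list $\pi$ of traces of words, and the image of $\pi$ has dimension $(m+1)r^2-(r^2-1)=d$.
- $\mathcal T$ is generated over $\mathcal R$ by finitely many words.
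- If $X_*$ generates the algebra $\mathbb R^{r\times r}$ and $\pi(X)=\pi(X_*)$, then $X$ is similar to $X_*$.

Every invariant is bounded on the stable tuples, because each such tuple is similar to a tuple of contractions.

## 3. Accuracy of the Fixed Points

### 3.1. An Estimate That Always Holds

Let $x\in\mathbb R^N$ list the entries of $\xi$. In this subsection, $\pi$ is evaluated at $(A_r,N_{1_r},\dots,N_{m_r})$. A polynomial has *type* $(\nu,k)$ if it can be written with degree at most $\nu$ in $\pi$ and degree at most $k$ in $x$. Types add under multiplication, and differentiation raises only $k$, by a bounded amount.

**Lemma 1.** *Let $f$ have type $(\nu,k)$, with $\nu\ge1$ and $k\le K$, and let $f(x_*)=0$. For some $2\le L\le K\nu^d$,*
$$|f|^{1-1/L}\le K_f\|\nabla f\|\quad\text{near }x_*.$$
*If $f\ge0$, then also $\operatorname{dist}(x,f^{-1}(0))\le K_ff(x)^{1/L}$ near $x_*$.*

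*Proof.* Regard $f$ and $G=\|\nabla f\|^2$ as functions on a small sphere $\Sigma\subset\mathbb R^{N+1}$ centered at $z_*=(x_*,0)$. They do not depend on the last coordinate. It suffices to treat positive values of $f$. For small $t>0$ put
$$\mu(t)=\min\{G(z):z\in\Sigma,\ f(z)=t\}.$$
This function is semialgebraic, so $\mu(t)\sim at^\rho$ with $\rho$ rational [14]. The classical Łojasiewicz gradient inequality [15] gives $a>0$ and $\rho<2$. We bound the denominator of $\rho$.

Perturb $G$ to $G_b=G+b^Tz$. The Lagrange equations are
$$\nabla G_b=\lambda\nabla f+\lambda'(z-z_*),\qquad z\in\Sigma.$$
They express $b\in\mathbb C^{N+1}$ as a polynomial function on a variety of dimension $N+2$. For generic $b$, their complex solution set $\mathcal C_b$ therefore has dimension at most one.

Embed $\mathbb C^{N+3}$ by all monomials of degree at most $2\nu$ in $\pi$ and at most $K$ in $(z,\lambda,\lambda')$. The image has degree
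$$L_0=\sum_j\binom{N+3}{j}(2\nu)^jK^{N+3-j}d_j.$$
Here $d_j$ counts the solutions of $j$ generic affine equations in $\pi$ and $N+3-j$ generic affine equations in the coordinates. We have $d_j\le(\deg\pi)^j$, and $d_j=0$ for $j>d$. Thus $L_0\le K\nu^d$.

In this embedding, $\mathcal C_b$ is a linear section and $(f,G_b)$ is an affine map. Neither operation increases the total degree [16]. So a nonzero polynomial $H_b$ of degree at most $L_0$ vanishes on $(f,G_b)(\mathcal C_b)$.

All small $t>0$ are regular values of $f|_\Sigma$, so the minimizers of $G_b$ on $\{f=t\}$ satisfy the Lagrange equations. Normalize $H_b$ and let $b\to0$ along a subsequence of generic real values. We obtain $H\ne0$ of degree at most $L_0$ with $H(t,\mu(t))=0$.

Two monomials of $H$ must then have the same order in $t$, so the denominator of $\rho$ is at most $L_0$. Hence $\rho\le2-1/L_0$, which is the first claim with $L=2L_0$.

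If $f\ge0$, the first claim shows that $f^{1/L}$ decreases at a rate bounded below along a steepest descent curve parametrized by arc length. This gives the second claim. ∎

We apply the lemma to $J$. The Kronecker matrix of (2) has size $nr$. Its determinant is an invariant of degree at most $nr$. By Cramer's rule, this determinant times $\langle\zeta,\xi\rangle$ is a sum of terms $c^THb$. Here $c^T$ is a row of $C_r$, $b$ is a column of $B_r$, and $H\in\mathcal T$ has degree at most $nr$. By Section 2.3, these terms have type $(nr,K)$.

The function $\|\xi\|^2$ is rational of bounded degree. So there is a polynomial $\chi$ of type $(nr,K)$, nonzero at stable models, such that $\chi J$ has type $(nr,K)$.

Let $\zeta_r$ be a stable minimal fixed point, and put $J_*=J(\zeta_r)$. Apply Lemma 1 to $\chi(J-J_*)$ and to $\chi^4\|\nabla J\|^2$. Near $\zeta_r$ we get, with $L\le Kn^d$,
$$|J-J_*|^{1-1/L}\le K_\zeta\|\nabla J\|,\qquad \operatorname{dist}\big(x,\{\nabla J=0\}\big)\le K_\zeta\|\nabla J\|^{1/L}.\tag{7}$$
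In the first inequality, the term $(J-J_*)\nabla\chi$ has been absorbed into the left side.

Now let $\xi$ be an $\varepsilon$-fixed point near $\zeta_r$, with $\varepsilon$ small. The operators in (2) and the matrix $W^TV$ are invertible there. So the exact and inexact models (3) differ by at most $K_\zeta\varepsilon$, and hence $\|\xi-\xi^+\|\le K_\zeta\varepsilon$. By (5), $\|\nabla J(\xi)\|\le K_\zeta\varepsilon$. Together with (7), this proves the following.

**Theorem 1.** *Let $\zeta$ be stable of order $n$, and let $\zeta_r$ be a stable minimal fixed point of BIRKA of order $r$. There is $L\le Kn^d$ with the following property. If $\varepsilon$ is small enough and $\xi$ is an $\varepsilon$-fixed point close enough to $\zeta_r$, then*
$$\|\xi-\xi'\|\le K_\zeta\,\varepsilon^{1/L},\qquad |J(\xi)-J(\zeta_r)|\le K_\zeta\,\varepsilon^{1+1/L}$$
*for some exact fixed point $\xi'$ near $\zeta_r$. The constant $K_\zeta$ may also depend on $\zeta_r$. No Petrov-Galerkin condition is needed.*

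### 3.2. Prescribing the $H_2$ Error

We now construct the examples. From here on, $X$ denotes the transformed tuple of a reduced model.

For a stable tuple $X$ and $Y\in\mathbb R^{r\times r}$, let $\Phi(X,Y)$ be the $p\times m$ sequence whose $(1,1)$ entry is $(\operatorname{tr}X^wY)_w$ and whose other entries vanish. If $Y=bc^T$, this is a system of order $r$.

Choose $X_*$ that generates $\mathbb R^{r\times r}$, with all $\|X_{*k}\|\le1/(2m+2)$. For example, take a small diagonal matrix with distinct entries, a small multiple of the all-ones matrix, and zeros. Choose $b_*=c_*$, a multiple of the first unit vector, so that
$$\zeta_r=\Phi(X_*,b_*c_*^T)$$
has norm one. This system is minimal.

Let $\mathcal S$ be an affine slice through $X_*$, complementary to the similarity orbit, with coordinates $s=(s_0,\dots,s_{d-1})$.

**Lemma 2.**

*(i) There is $\gamma\in\mathcal R$ with $\gamma(X_*)=1$ and $\gamma\mathcal T\subset\mathcal P$. If $\gamma(X)\ne0$, then $X$ generates $\mathbb R^{r\times r}$.*

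*(ii) Let $\omega\in\mathcal R$ and $\omega(X_*)\ne0$. Every smooth scalar function on $\mathcal S$ agrees to first order at $s=0$ with an element of $\omega\mathcal R$. Every smooth matrix function agrees to first order with an element of $\omega\mathcal T$.*

*Proof.* (i) Put $j=r^2$. Let $\mathcal I$ be the span of the Capelli expressions
$$\mathrm{Cap}(y;z)=\sum_{\sigma\in S_j}\operatorname{sgn}(\sigma)\,z_0y_{\sigma(1)}z_1\cdots y_{\sigma(j)}z_j,\qquad y_i,z_i\in\mathcal P.$$
This is an ideal of $\mathcal P$. The expression is alternating in $j$ elements of a space of dimension $j$, so
$$\sum_i\mathrm{Cap}(y_1,\dots,ay_i,\dots,y_j;z)=r\operatorname{tr}(a)\,\mathrm{Cap}(y;z).$$
Thus $\mathcal I$ is closed under multiplication by traces, and is an ideal of $\mathcal T$.

At $X_*$, take the $y_i$ to be the matrix units, and take the $z_i$ to be matrix units that connect them in order. Only the identity permutation survives. Hence $\mathcal I(X_*)$ is a nonzero ideal of $\mathbb R^{r\times r}$, and some $a\in\mathcal I$ has $a(X_*)=I$.

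Put $\gamma=\det a=a\operatorname{adj}a\in\mathcal I$. If $\gamma(X)\ne0$, some Capelli expression is nonzero at $X$. The words in $X$ then span a space of dimension $r^2$.

(ii) Suppose that a variation of $X_*$ kills the derivatives of all traces of words. For a noncommutative polynomial $a$ with $a(X_*)=0$, differentiating $\operatorname{tr}(aX^w)$ gives $\operatorname{tr}(\dot aX_*^w)=0$ for all $w$. So $\dot a=0$. The variation therefore induces a derivation of $\mathbb R^{r\times r}$, which is inner, and so it is tangent to the orbit.

It follows that the differentials of invariants span the cotangent space of $\mathcal S$. This settles scalar functions when $\omega=1$. For matrix functions, expand in $r^2$ words that form a basis at $X_*$. For general $\omega$, first divide the given function by $\omega$. ∎

For $Y\in\mathcal T$ and stable $X$, define
$$\mathcal GY=\sum_w\operatorname{tr}(X^wY)\,X^w.$$
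Since $\sum_wX^w\otimes X^w=(I-\sum_kX_k\otimes X_k)^{-1}$, multiplication by $\Delta=\det(I-\sum_kX_k\otimes X_k)$ makes $\mathcal GY$ a polynomial. Put $\omega=\gamma\Delta$, which is nonzero at $X_*$. For $Y\in\omega\mathcal T$ we obtain
$$\mathcal GY\in\gamma\mathcal T\subset\mathcal P,\qquad \|\Phi(X,Y)\|^2=\operatorname{tr}(Y\,\mathcal GY)\in\gamma\mathcal R.\tag{8}$$

Write $\mathcal GY=\sum_wf_wX^w$ as a finite sum with constant coefficients. Let $\zeta$ be the system whose $(1,1)$ entry is $(f_w)_w$ and whose other entries vanish. Let $\xi$ be any stable model of order $r$, with tuple $X$, first input column $b$ and first output row $c^T$. Then
$$\langle\zeta,\xi\rangle=c^T(\mathcal GY)(X)\,b=\langle\Phi(X,Y(X)),\xi\rangle.$$
Consequently,
$$J(\xi)=\|\zeta\|^2+\|\xi-\Phi(X,Y(X))\|^2-\|\Phi(X,Y(X))\|^2.\tag{9}$$
So we can shape $J$ by choosing $Y$.

### 3.3. A Chain of $d$ Equations

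To make $J$ small in (9), $Y$ must be close to a matrix of rank one and $\|\Phi(X,Y)\|$ must be close to its maximum. These two conditions will themselves serve as links of the chain.

Call a tangent vector at $\zeta_r$ *vertical* if it comes from varying $\widehat B_r$ and $C_r$ at fixed $X$. Choose affine $b(s),c(s)$, equal to $b_*,c_*$ at $s=0$, such that
$$h=\frac{d}{ds}\Phi\big(X(s),b(s)c(s)^T\big)\Big|_{s=0}$$
has range orthogonal to the vertical vectors. To do so, subtract the vertical projection of the derivative. This involves only $b$ and $c$, since variations of the other columns and rows affect other entries of the sequence. By Section 2.2, $h$ is injective. Its range is orthogonal to $\zeta_r$, which is vertical.

Let $\eta>0$ be a small number, to be fixed in Section 4.1. Put $\Pi(s)=bc^T/(c^Tb)$. For $r\ge2$, Lemma 2 provides $Z\in\mathcal T$ and $\beta\in\omega\operatorname{tr}(\operatorname{adj}Z)\,\mathcal R$ such that, on $\mathcal S$,
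$$Z=I-(1-\eta s_2)\Pi(s)+\mathcal O(|s|^2),\qquad \beta=(1+\eta s_1)\,c(s)^Tb(s)+\mathcal O(|s|^2).$$
Then
$$\det Z=\eta s_2+\mathcal O(|s|^2),\qquad \operatorname{adj}Z=\Pi+\eta s_2(I-\Pi)+\mathcal O(|s|^2).$$
For $r=1$, we omit $Z$ and every condition on it, and read every adjugate as $1$.

With formal variables $v=(v_0,\dots,v_{d-1})$, define
$$M(v)=(1-v_0)\,\beta\operatorname{adj}(Z+v_1\operatorname{adj}Z),\qquad q(v)=\|\Phi(X,M(v))\|^2.$$
Since the range of $h$ is orthogonal to $\zeta_r$,
$$q(0)=1+2\eta s_1+\tau\eta s_2+\mathcal O(|s|^2)\quad\text{on }\mathcal S.\tag{10}$$
Here $\tau$ does not depend on $\eta$, and the $s_2$ term is absent for $r=1$.

Choose an integer $\ell\ge1$ with $q(v)\le2\ell$ for all stable $X$ and all $|v_k|\le1$. Put
$$\phi(q)=\Big(1+\frac{1-q}{2\ell}\Big)^{\ell}.$$
The inequality of arithmetic and geometric means gives $q\phi(q)^2\le1$ on $[0,2\ell]$, with equality only at $q=1$. Also,
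$$\phi'(1)=-\tfrac12,\qquad 1-q\phi(q)^2=\big(\tfrac12+\tfrac1{4\ell}\big)(q-1)^2+\mathcal O(|q-1|^3).\tag{11}$$

Put $k_0=3$ if $r\ge2$, and $k_0=2$ if $r=1$. For a small $\kappa>0$, define the invariants
$$\begin{aligned}a_0&=\kappa\,\omega\,\|\pi(X)-\pi(X_*)\|^2,& a_1&=\kappa\,(q(0)-1),\\ a_2&=\kappa\,\omega\det Z\quad(r\ge2),& a_k&=\kappa\,\iota_k\quad(k_0\le k<d),\end{aligned}$$
and $a_d=0$. Here $\iota_k\in\omega\mathcal R$ equals $s_k+\mathcal O(|s|^2)$ on $\mathcal S$. By Lemma 2 and (8), all $a_k$ lie in $\mathcal P$. They all vanish at $X_*$. We take $\kappa\le\eta$ so small that $|a_k|\le1/(4d)$ on all stable tuples.

Finally, put
$$\theta(v)=\sum_{k=k_0}^{d}(a_k-v_{k-1})^2,\qquad Y=(1-\theta)\,\phi(q)\,M.$$
For an integer $D\ge2$, substitute
$$v_k=a_k^D.$$
Then $Y\in\omega\mathcal T$ and $0\le\theta<1$. For the corresponding system $\zeta$, equation (9) becomes
$$J(\xi)-J_*=\|\xi-\Phi(X,Y)\|^2+\big[1-(1-\theta)^2q\,\phi(q)^2\big],\qquad J_*=\|\zeta\|^2-1.\tag{12}$$
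Both terms on the right are nonnegative, and both vanish at $\zeta_r$.

**Uniqueness of the minimizer.** Suppose that both terms vanish at $\xi$. Then $\theta=0$, $q=1$ and $\xi=\Phi(X,M)$. In particular $\beta\ne0$, so $\omega\ne0$ and $X$ generates $\mathbb R^{r\times r}$. Comparing coefficients shows that $M$ has rank one.

Reading $\theta=0$ backwards from $k=d$ gives $a_{d-1}=\dots=a_{k_0-1}=0$. For $r=1$ this includes $a_1=0$.

For $r\ge2$ it gives $\det Z=0$, so $\operatorname{adj}Z$ has rank at most one. Since $M$ has rank one, $Z+v_1\operatorname{adj}Z$ is singular. Thus
$$0=\det(Z+v_1\operatorname{adj}Z)=v_1(\operatorname{tr}\operatorname{adj}Z)^2.$$
The trace is a factor of $\beta\ne0$. So $v_1=0$, and again $a_1=0$.

Hence $q(0)=1$, and $1=q=(1-v_0)^2$. This forces $a_0=0$. Therefore $X$ is similar to $X_*$, and $\xi=\zeta_r$.

**A curve of almost optimal models.** On $\mathcal S$, impose the $d-1$ equations
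$$q=1,\qquad \det(Z+v_1\operatorname{adj}Z)=0\quad(r\ge2),\qquad a_k=v_{k-1}\quad(k_0\le k<d).$$
The functions $v_k=a_k^D$ vanish to second order at $s=0$ and are bounded in $C^2$ nearby, uniformly in $D$. By (10), the Jacobian in $(s_1,\dots,s_{d-1})$ at $0$ is triangular, invertible and independent of $D$. The implicit function theorem gives a solution curve with $s_0=t$ and $|s|\le Kt$, for $0\le t\le t_0$. Here $t_0$ does not depend on $D$.

On this curve $|a_0|\le Kt^2$. The equation $q=1$ gives $|a_1|\le K(|a_0|^D+|a_1|^D)$, and the last term can be absorbed if $t_0$ is small. The determinant equation gives $|a_2|\le K|a_1|^D$. So, with a single constant $K\ge1$,
$$K|a_k|\le(K|a_{k-1}|)^D\qquad(1\le k<d).$$
Shrink $t_0$ so that $K|a_0|\le t$. Then
$$\theta=a_{d-1}^{2D}\le t^{2D^d}.$$

Along the curve $Y$ has rank one, so $\xi_t=\Phi(X,Y)$ is a model of order $r$.

Let $\mathcal M$ be the set of realizations near $\zeta_r$ with $X\in\mathcal S$ and with the $(1,1)$ entry of $\widehat B_r$ frozen. This slice is complementary to the similarity orbit. By Section 2.2, $\Xi$ is bi-Lipschitz on it. We can realize $\xi_t$ in $\mathcal M$, and (12) gives
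$$t/K\le\|\xi_t-\zeta_r\|\le Kt,\qquad J(\xi_t)-J_*\le2t^{2D^d}.\tag{13}$$
By (12), $\xi_t$ also minimizes $J$ among the models with its tuple $X$. In particular, $\nabla_{C_r}J(\xi_t)=0$.

### 3.4. Realizing the System with $\mathcal O(D)$ States

Expand $Y$ in the formal variables $v$. Its coefficients lie in $\omega\mathcal T$. By (8),
$$\mathcal GY=\sum_\mu f_\mu\,a_0^{D\mu_0}\cdots a_{d-1}^{D\mu_{d-1}},\tag{14}$$
where the finite index set and the $f_\mu\in\mathcal P$ do not depend on $D$. Fix noncommutative polynomials that represent the $f_\mu$ and the $a_k/\kappa$. We use (14) as the representation $\sum_w f_wX^w$ that defines $\zeta$.

Fix a small $\delta_1>0$. On the space spanned by the words of length at most $j$, let $L_ke_w=\delta_1e_{kw}$, with value zero when $|w|=j$. Every polynomial of degree at most $j$ in noncommuting variables $z_k$ equals
$$c^T\Big(I-\sum_kz_kL_k\Big)^{-1}b$$
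for $b=e_\emptyset$ and a suitable $c$.

By rescaling, we may assume $\|b\|\le1/2$ for each factor in (14). For the factors $a_k$ we also have $\|c\|\le1/2$, once $\kappa$ is small enough.

A product of such factors equals
$$c^T\Big(I-H-\sum_kz_k\mathbf L_k\Big)^{-1}b.$$
Here $\mathbf L_k$ is block diagonal, and $H$ has the blocks $b_ic_{i+1}^T$ on its superdiagonal. The vector $c$ is that of the first factor and $b$ is that of the last, both padded with zeros. Since $\|H\|\le1/4$, the realization
$$\big((I-H)^{-1}\mathbf L_k,\ (I-H)^{-1}b,\ c^T\big)$$
has state matrices of norm at most $2\delta_1$. Its input and output vectors are bounded independently of $D$.

Take the direct sum over $\mu$, and attach it to the first input and output. For use in Section 4.2, append the unobserved block
$$(L_k\otimes I_m,\ e_\emptyset\otimes I_m,\ 0),\qquad j=r.\tag{15}$$
It does not change the sequence $\zeta$.

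The total order is at most $K_1D$ for a constant $K_1$. Given $n$, take $D=\lfloor n/K_1\rfloor$ and fill up with zero blocks. Invert the transformation of Section 2.2. Since $J_*\ge0$, we have $\|\zeta\|\ge1$. Taking $\delta_1$ small, we have proved the following.

**Theorem 2.** *Let $m,p,r\ge1$ and $0<\delta\le1/(8m)$. There are a constant $K$ and a stable minimal system $\zeta_r$, of order $r$ and norm one, with the following property. For every $n\ge K$, the stable system $\zeta$ of order $n$ constructed above satisfies*
$$\|A+I\|\le\delta,\qquad \|N_k\|\le\delta,\qquad \|B\|,\|C\|\le K,\qquad 1\le\|\zeta\|\le K.$$
*Moreover, $\zeta_r$ is its unique $H_2$-optimal model among all stable models of order at most $r$.*

The stability theorem of [1] assumes $\|\widehat Q^{-1}\|<1$. Here $\widehat Q$ is the negative of the Kronecker matrix of the Lyapunov equation for $\zeta\oplus\zeta$. For our systems,
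$$\|\widehat Q-2I\|\le2\delta+m\delta^2<\tfrac12,$$
so $\|\widehat Q^{-1}\|\le2/3$. All factors in the formula for $k(\zeta)$ in [1] are then bounded, and $k(\zeta)\le K$.

## 4. Analysis

We now check that exact BIRKA converges locally to $\zeta_r$. We then show that inexact BIRKA can stay at $\xi_t$.

### 4.1. Convergence of Exact BIRKA

Let $\dot\xi\in H_2$ be tangent to $\mathcal M$ at $\zeta_r$, with slice component $\dot s$. The vector $\dot\xi-h\dot s$ is vertical, and so it is orthogonal to $h\dot s$. Therefore
$$\|\dot\xi-h\dot s\|\le\|\dot\xi\|,\qquad |\dot s|\le K_0\|\dot\xi\|.$$
In this subsection, $K_0$ is independent of $\eta,\ell,\kappa$ and $D$.

The $v_k$ have no first-order terms. By the choice of $Z$ and $\beta$, and by (10) and (11), the derivative of $\Phi(X,Y)$ differs from $h\dot s$ by at most $K_0\eta|\dot s|$. So the quadratic part of (12) is at most
$$\big(\|\dot\xi-h\dot s\|+K_0\eta|\dot s|\big)^2+K_0(\eta^2+\kappa^2)|\dot s|^2.$$
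Since $\kappa\le\eta$, we can fix $\eta$ so that this is at most $\frac32\|\dot\xi\|^2$. The parameters are thus chosen in the order $\eta,\ell,\kappa,D$.

Take coordinates $x$ on $\mathcal M$, centered at $\zeta_r$, in which $\Xi'(0)$ is an isometry. Up to similarity, the BIRKA step is a continuous map $x\mapsto x^+$ that fixes $0$. As $x\to0$, equation (5) gives
$$\nabla J(x)=-2(x^+-x)+o(|x^+-x|).$$
Taylor's formula then yields
$$J(x^+)-J(x)\le\big(-2+\tfrac32+o(1)\big)\,|x^+-x|^2.$$

By the first inequality in (7), every nearby stationary point has $J=J_*$. By Theorem 2, it equals $\zeta_r$. So $J$ is a strict Lyapunov function, and $\zeta_r$ is an isolated, asymptotically stable fixed point.

### 4.2. Invertibility and the Petrov-Galerkin Solves

Let $\xi\in\mathcal M$ be near $\zeta_r$. By (6) and the bounds on the tuples, the operators in (2) have inverses of norm at most $K$. We claim that
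$$\mathcal K=[\,V,\ N_1V,\ \dots,\ N_mV,\ B\,]$$
has full column rank, with smallest singular value at least $1/K$.

It suffices to prove this for the rows that belong to the block (15). These rows do not depend on $n$, and by continuity we may take $\xi=\zeta_r$. On this block,
$$V=\sum_{|w|\le r}\delta_1^{|w|}\,e_w\otimes(X_*^w\widehat B_r)^T.$$
The matrices $(L_k\otimes I_m)V$, for $0\le k\le m$, and $e_\emptyset\otimes I_m$ have mutually orthogonal ranges. Each is injective, because $\zeta_r$ is reachable by words of length less than $r$.

Multiplying by $I-A$ shows that $[(I+A)V,N_1V,\dots,N_mV,B]$ has full column rank. By (2), its columns lie in the column space of $\mathcal K$. The two matrices have the same number of columns, which proves the claim.

Now suppose that $\nabla_{C_r}J(\xi)=0$, that is, $CV=C_rP$. By the claim and (4), there is $E$ with $\|E\|\le K\|\nabla J(\xi)\|$ such that $\widetilde W=W+E$ satisfies
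$$\widetilde W^TV=QP,\qquad \widetilde W^TN_kV=QN_{k_r}P,\qquad \widetilde W^TB=QB_r.$$
Take $\widetilde V=V$. Then $R_B=0$ and $\|R_C\|\le K\|\nabla J(\xi)\|$. The first equation of (2) gives
$$\widetilde W^TAV=-Q\Big(PA_r^T+\sum_kN_{k_r}PN_{k_r}^T+B_rB_r^T\Big)=QA_rP.$$
So the projected model is
$$(P^{-1}A_rP,\ P^{-1}N_{k_r}P,\ P^{-1}B_r,\ C_rP),$$
which is similar to $\xi$. Moreover,
$$R_C^TV=\Big(QA_r+A_r^TQ+\sum_kN_{k_r}^TQN_{k_r}+C_r^TC_r\Big)P=0.$$

**Lemma 3.** *Every $\xi\in\mathcal M$ in a neighborhood of $\zeta_r$ that is independent of $n$, and with $\nabla_{C_r}J(\xi)=0$, is a Petrov-Galerkin $\varepsilon$-fixed point for $\varepsilon=K\|\nabla J(\xi)\|$.*

The matrices $V$, $\widetilde W$ and $(\widetilde W^TV)^{-1}=(QP)^{-1}$ are bounded independently of $n$. Following [1], put
$$F=-V(\widetilde W^TV)^{-1}R_C^T.$$
Then $FV=0$, $F^T\widetilde W=-R_C$ and $\|F\|\le K\varepsilon$. For small $\varepsilon$, the model $\xi$ is thus an exact fixed point for the system with matrix $A+F$, and the smallness hypothesis of [1] on $F$ holds.

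### 4.3. Accuracy of the Reduced System

**Theorem 3.** *Let $\zeta$ and $\zeta_r$ be as in Theorem 2.*

*(a) The model $\zeta_r$ is an isolated, asymptotically stable fixed point of exact BIRKA.*

*(b) For every $0<\varepsilon\le1$ there is a Petrov-Galerkin $\varepsilon$-fixed point $\xi$ with*
$$\frac{\|\xi-\zeta_r\|}{\|\zeta_r\|}\ge K^{-1}\varepsilon^{K/n^d}.$$
*It is an exact fixed point for a perturbation $A+F$ with $\|F\|\le K\varepsilon$, and it tends to $\zeta_r$ as $\varepsilon\to0$.*

*(c) For all sufficiently small $\varepsilon$ there are Petrov-Galerkin $\varepsilon$-fixed points, tending to $\zeta_r$, with*
$$J(\xi)-J(\zeta_r)\ge K_\zeta^{-1}\varepsilon^{1+K/n^d}.$$

*(d) For every $0<\varepsilon\le1$ there is a stable $\widetilde\zeta$ with $\|\widetilde\zeta-\zeta\|\le\varepsilon$ that has the following property. Any stable order-$r$ model that approximates $\widetilde\zeta$ at least as well as the model in (b) lies at distance at least $K^{-1}\varepsilon^{K/n^d}$ from $\zeta_r$. This applies in particular to any optimal model of $\widetilde\zeta$.*

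*Proof.* Part (a) is Section 4.1.

(b) Since $\|\zeta\|\le K$, the Hessian of $J$ is bounded near $\zeta_r$, uniformly in $n$. Taking one short gradient step and using $J\ge J_*$ gives $\|\nabla J\|^2\le K(J-J_*)$ on a smaller fixed neighborhood. By (13),
$$\|\nabla J(\xi_t)\|\le Kt^{D^d}.$$
Take $t=t_1\varepsilon^{1/D^d}$, with $t_1>0$ small and independent of $n$. By Lemma 3, $\xi_t$ is a Petrov-Galerkin $\varepsilon$-fixed point. The distance bound follows from (13) and $D\ge n/K$.

(c) Fix $n$. Let $\mu(t)$ be the minimum of $J-J_*$ over the points with $s_0=t$ in a small closed ball of $\mathcal M$. By Theorem 2 and (13),
$$0<\mu(t)\le2t^{2D^d},$$
and the minimizers tend to $\zeta_r$ as $t\downarrow0$.

The function $\mu$ is semialgebraic. So $\mu(t)\sim at^\rho$ and $\mu'(t)\sim a\rho t^{\rho-1}$, with $\rho\ge2D^d$. We may choose minimizers that depend differentiably on small $t>0$ [14].

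At these minimizers the gradient of $J$ on $\mathcal M$ is $\mu'(t)\nabla s_0$. In particular $\nabla_{C_r}J=0$. Since $J$ is invariant under similarity, $\|\nabla J\|\le K_\zeta t^{\rho-1}$. Lemma 3 applies with $\varepsilon=K_\zeta t^{\rho-1}$, and
$$J-J_*\ge K_\zeta^{-1}\varepsilon^{1+1/(\rho-1)}\ge K_\zeta^{-1}\varepsilon^{1+1/D^d}.$$

(d) Take $t$ as in (b), and put
$$g=\xi_t-\zeta_r,\qquad \sigma=\frac{J(\xi_t)-J_*}{\|g\|^2},\qquad \widetilde\zeta=\zeta+\sigma g.$$
By (13), $\|\widetilde\zeta-\zeta\|\le Kt^{2D^d-1}\le\varepsilon$ if $t_1$ is small.

Suppose that $\|\widetilde\zeta-\xi\|\le\|\widetilde\zeta-\xi_t\|$. Expanding both sides and using $J(\xi)\ge J_*$ gives
$$2\sigma\langle g,\xi-\zeta_r\rangle\ge2\sigma\|g\|^2-(J(\xi_t)-J_*)=\sigma\|g\|^2.$$
Hence $\|\xi-\zeta_r\|\ge\|g\|/2$. ∎

Let $\alpha(n)$ be the supremum of the exponents that can replace $1/L$ in the first estimate of Theorem 1, for all stable systems of order $n$ and all their stable minimal fixed points of order $r$. Define $\alpha'(n)$ in the same way for the second estimate.

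**Corollary 1.** *For fixed $m,p,r\ge1$ and $n\to\infty$,*
$$\alpha(n)=\Theta\big(n^{-(mr^2+1)}\big),\qquad \alpha'(n)=\Theta\big(n^{-(mr^2+1)}\big).$$
*The same holds if we admit only Petrov-Galerkin solves, only systems with $\|\widehat Q^{-1}\|\le2/3$ and $k(\zeta)\le K$, and only fixed points that are unique global optima and locally attract exact BIRKA.*

Taking $\varepsilon=\exp(-n^d)$ in Theorem 3(b) gives a relative error bounded below independently of $n$. So an accuracy guarantee based on the residuals can require $\Omega(n^{mr^2+1})$ digits.

For fixed $n$ and small $\varepsilon$, exact BIRKA started at the model in (b) converges to $\zeta_r$, while inexact BIRKA can remain at the start. Thus (1) fails for the limits, whatever finite number replaces $k(\zeta)$. Part (d) shows that the cause lies in the reduction problem itself.

## 5. An Explicit Example

Let $m=p=r=1$, so $d=2$. A stable tuple is a point $(x,y)$ with $\rho=x^2+y^2<1$. For $D\ge2$ put
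$$g=(1+y/2)^2(1-\rho),\qquad q=(1-\rho^D)^2g,$$
$$f=\tfrac12\,(1+y/2)\,(1-\rho^D)\,(3-q)\,\big(1-(g-1)^{2D}\big).$$
Read $f$ as a noncommutative polynomial, with the factors in the order written. As in Section 3.4, it defines a stable system $\zeta$ of order $\mathcal O(D)$.

Minimizing over $B_r$ and $C_r$ gives
$$J=\|\zeta\|^2-f^2(1-\rho)=\|\zeta\|^2-\Big[1-\tfrac14(q-1)^2(4-q)\Big]\big(1-(g-1)^{2D}\big)^2.$$
On the disc, $0<q\le g<2$. So the minimum requires $q=g=1$, and it is attained only at the origin.

The curve $q=1$ is tangent to the $x$-axis there. Along it,
$$g-1=(1-\rho^D)^{-2}-1\sim2x^{2D},\qquad J-J_*\sim2^{2D+1}x^{4D^2}.$$
A system of order $\mathcal O(D)$ therefore has a unique optimum at which the excess error vanishes to order $4D^2$.

## 6. Conclusions

Backward stability of the individual solves does not give linear accuracy at convergence. Near stable minimal fixed points, the worst-case exponent has order $n^{-(mr^2+1)}$ for fixed $m,p,r$. The squared error against the original system is much less sensitive: it changes by $o(\varepsilon)$. The worst-case exponent of this change is $1+\Theta(n^{-(mr^2+1)})$, compared with $2$ at a nondegenerate minimum.

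The lower bound has some limitations. Its constants are not explicit in $m,p,r$. The systems are specially built, their realizations are not minimal, and we do not claim that their optimal models have small relative error. The inexact solves satisfy the Petrov-Galerkin conditions of [1], but we choose them ourselves and do not obtain them from a particular Krylov solver. Theorem 3(d) depends on neither the solver nor the realization.

For linear systems and linear reduced models, the proof of Theorem 1 applies to the single matrix $A_r$, whose invariants have dimension $r$. It gives an exponent of at least $1/(Kn^r)$. So the worst case for bilinear systems is strictly worse, already with one input and one output. Our construction needs at least two matrices, and we leave open whether $n^{-r}$ is sharp in the linear case.
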